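\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,fullpage,hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\supp}{supp}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CDFc}{{\rm CDF_c}}
\renewcommand{\epsilon}{\varepsilon}

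\title{Divergence of the fixed-point iteration\\ for the Bass Local Volatility model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acciaio, Marini and Pammer proved that the fixed-point iteration calibrating the Bass local volatility model converges for regular irreducible marginals $(\mu,\nu)$ such that $\mu$ stays away from the ends of the support of $\nu$. We show that without this separation the iterates can drift to infinity, although a fixed point exists. For non-degenerate $\nu$ with a moment of order $p>1$, the iteration converges for every irreducible pair $(\mu,\nu)$ and every compactly supported starting law if and only if $\nu$ has atoms at both ends of its support. Otherwise it diverges for generic $\mu$. When $\nu$ has a density bounded above and below on an interval, and $\mu$ reaches at most one of its ends, we give a necessary and sufficient integral test for convergence. Under a further monotonicity condition, the test is explicit in the marginals and we find the order of the drift.
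\end{abstract}

\section{Introduction}

Local volatility models describe an asset price by a Markov martingale whose marginals are dictated by option quotes. The Bass local volatility model, due to Backhoff-Veraguas--Beiglb\"ock--Huesmann--K\"allblad \cite{BBHK} and Conze and Henry-Labord\`ere \cite{CHL}, needs quotes at finitely many maturities only. Between two of them, with marginals $\mu\preceq_c\nu$, the price is a martingale $M_t=f_t(B_t)$, where $f_t$ is non-decreasing and $B$ is a Brownian motion. The unknown is the law of $B_0$, called the Bass measure. By \cite{CHL}, its distribution function solves
\begin{equation}\label{eq:A}
F=\Acal F,\qquad \Acal F:=F_\mu\circ\big(\phi*(Q_\nu\circ(\phi*F))\big),
\end{equation}
and it is computed by iterating $\Acal$.

Every translate of a fixed point of $\Acal$ is again a fixed point. Acciaio, Marini and Pammer \cite[Theorem 1.4]{AMP} proved that, for an irreducible pair, $\Acal^kF$ nevertheless converges to a single one, and does so at a linear rate. They assume that $\nu$ is supported on a compact interval $[a,b]$, with a density bounded away from zero, and that
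\begin{equation}\label{eq:sep}
\supp(\mu)\text{ is a compact subset of }(a,b).
\end{equation}
Condition \eqref{eq:sep} makes the Bass measure compactly supported. Since $\Acal$ is non-expansive in $\Wcal_\infty$, the iterates then stay in a bounded set. This argument is unavailable when $\mu$ reaches an end of the support of $\nu$, as it does for two lognormal marginals.

In this paper we show that convergence itself can fail without \eqref{eq:sep}, and we locate the threshold. From now on $(a,b)$ is the interior of the convex hull of $\supp(\nu)$, possibly unbounded, and convergence of distribution functions means weak convergence. We use the description of irreducibility in \cite[Proposition 1.8]{AM1} as our definition.

\begin{definition}[Gap function and irreducibility]
For $\mu,\nu\in\Pcal_1(\RR)$ with the same mean, the gap function is
\[
D(u):=\int_0^u(Q_\mu(v)-Q_\nu(v))\,dv,\qquad u\in[0,1].
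\]
Thus $\mu\preceq_c\nu$ if and only if $D\ge0$. The pair is irreducible if $D>0$ on $(0,1)$. We write $\Ical(\nu)$ for the set of all $\mu$ such that $(\mu,\nu)$ is irreducible, equipped with $\Wcal_1$.
\end{definition}

The set $\Ical(\nu)$ is a $G_\delta$ in the compact space $\{\mu:\mu\preceq_c\nu\}$, hence a Baire space. A fixed point exists for every $\mu\in\Ical(\nu)$; see Section~\ref{sec:known}. Our first result identifies the terminal laws for which the iteration always finds one.

\begin{theorem}\label{thm:generic}
Let $\nu\in\Pcal_p(\RR)$ for some $p>1$, and suppose that $\nu$ is not a point mass.
\begin{enumerate}
\item {\rm Convergence:} If $a,b$ are finite and both are atoms of $\nu$, then $\Acal^kF$ converges to a fixed point for every $\mu\in\Ical(\nu)$ and every $F\in\CDFc$.
\item {\rm Generic divergence:} Otherwise, there is a dense $G_\delta$ set of $\mu\in\Ical(\nu)$ for which $(\Acal^kF)_k$ fails to be tight for every $F\in\CDFc$.
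\item {\rm Oscillation:} If neither $a$ nor $b$ is an atom of $\nu$, this set can be chosen so that every fixed point is a limit point of the iteration started from a point mass.
\end{enumerate}
\end{theorem}

In particular, (ii) and (iii) apply to uniform, normal and lognormal $\nu$. To decide convergence for a given pair, we return to the setting of \cite{AMP}, drop \eqref{eq:sep}, and add an upper bound on the density.

\begin{assumption}\label{ass}
The pair $(\mu,\nu)$ is irreducible, $a$ and $b$ are finite, and $\nu$ has a density with values in $[1/\Lambda,\Lambda]$ on $[a,b]$, for some $\Lambda\ge1$.
\end{assumption}

Let $Q^*$ be the quantile function of the Bass measure with $Q^*(1/2)=0$, and put
\[
J^-:=\int_0^{1/2}\Big(\sqrt{D(u)}\,|Q^*(u)|+u\log\big(1+|Q^*(u)|\big)\Big)du .
\]
Define $J^+$ by the same integral over $(1/2,1)$, with the factor $u$ in front of the logarithm replaced by $1-u$. Our second result is the following test.

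\begin{theorem}\label{thm:test}
Under Assumption~\ref{ass}, let $F\in\CDFc$.
\begin{enumerate}
\item {\rm Confinement:} If $J^-$ and $J^+$ are finite, then $(\Acal^kF)_k$ is tight. It converges to a fixed point if, in addition, $F$ is the distribution function of a point mass or $\supp(\mu)$ contains at most one of $a,b$.
\item {\rm Escape:} If $J^-=\infty$ and $J^+<\infty$, all the mass escapes to $+\infty$, that is, $\Acal^kF(x)\to0$ for every $x\in\RR$. If $J^+=\infty$ and $J^-<\infty$, it escapes to $-\infty$.
\end{enumerate}
In particular, if $b\notin\supp(\mu)$, the iteration converges if and only if $J^-<\infty$.
\end{theorem}

When $Q_\mu\ge Q_\nu$ near $0$, the Bass measure can be eliminated from $J^-$. What remains is a logarithmic integral, as in Szeg\H{o}'s condition.

\begin{corollary}\label{cor:drift}
Under Assumption~\ref{ass}, suppose that $J^+<\infty$ (for instance, $b\notin\supp(\mu)$) and that $D$ is non-decreasing near $0$. Then
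\[
J^-<\infty\quad\Longleftrightarrow\quad\int_0^{1/2}u\log\frac1{D(u)}\,du<\infty .
\]
Moreover, for every $F\in\CDFc$ there is $C>0$ such that, for all $n\ge1$,
\[
\frac{I_n}{C}-C\le{\rm median}(\Acal^nF)\le CI_n+C,
\qquad I_n:=\int_0^{1/2}u\log\Big(1+n\wedge\frac1{D(u)}\Big)du .
\]
\end{corollary}

For $\nu$ uniform on $[0,1]$ and $D(u)=\epsilon(1-u)\exp(-u^{-\beta})$ with $\epsilon$ small, the iteration therefore converges exactly when $\beta<2$. At $\beta=2$ it moves off to infinity like $\log\log n$, although both marginals have smooth densities, bounded above and below on their supports; see Example~\ref{ex}.

The proofs separate the shape of an iterate from its position. Started from a point mass, the iterates spread out monotonically towards the shape of the Bass measure. Because $\mu$ and $\nu$ have the same mean, any movement of the left tail to the left must be compensated by a movement of the remaining mass to the right. The main estimate, Proposition~\ref{prop:main}, evaluates the accumulated compensation up to constants.

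\begin{remark}[Recentring]
The divergence is a drift by translations. For a point mass as starting law, subtracting the median at each step always restores convergence (Proposition~\ref{prop:shape}). Our results show that such a normalisation, which is unnecessary under \eqref{eq:sep}, cannot be omitted in general.
\end{remark}

\begin{remark}[Cases not covered]
Theorem~\ref{thm:test} makes no assertion if $J^-=J^+=\infty$, where the effects of the two tails may cancel. If both integrals are finite and $\mu$ reaches both ends, we prove convergence for point masses but only tightness for general $F\in\CDFc$.
\end{remark}

\paragraph{Other related literature.}
The closest convergence results, \cite{AM2} and \cite{HJLOP}, are discussed in Section~\ref{sec:known}. The gradient flow of \cite{BPS} is a different method, which conserves the mean and is shown to converge under \eqref{eq:sep}. It is noted in \cite[Section 3.1]{BPS}, with reference to \cite{BBST}, that without \eqref{eq:sep} minimising sequences of the Bass functional need not be tight. That observation does not concern the iteration of $\Acal$. Our monotonicity argument adapts the steepness comparison of Kolmogorov, Petrovskii and Piskunov \cite{KPP}. It rests on the variation diminishing property of the Gaussian kernel \cite{Ka}; for the link with the dispersive order see \cite{LT}.

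\paragraph{Outline of the paper.}
Section~\ref{sec:art} recalls what is known and explains an analogy with bistable fronts. Section~\ref{sec:analysis} contains the proofs, except for an approximation lemma that is left to the appendix. Section~\ref{sec:example} treats an explicit family of marginals.

\paragraph{Notations.}
\begin{itemize}
\item $\Pcal_p(\RR)$ is the set of laws with finite $p$-th moment, $\Wcal_p$ is the Wasserstein distance, $\preceq_c$ is the convex order, and $\lambda$ is Lebesgue measure.
\item $F_\xi$ and $Q_\xi$ are the distribution function and the left-continuous quantile function of $\xi$. The median is $Q_\xi(1/2)$. The distribution functions of compactly supported laws form the set $\CDFc$.
\item $\phi,\Phi$ are the density and distribution function of $N(0,1)$, and $\phi_2,\Phi_2$ those of $N(0,2)$.
\item $A\lesssim B$ means $A\le CB$ with $C$ depending only on $(\mu,\nu)$, and $A\asymp B$ means $A\lesssim B\lesssim A$.
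\end{itemize}

\section{State of the art and connections}\label{sec:art}

\subsection{Existence and convergence}\label{sec:known}

A Bass martingale exists for every irreducible pair. This is proved in \cite{BBHK,BBST} under second moments, in \cite{HJLOP} under moments of order $p>1$, and on the line in \cite[Theorem 1.1]{AM2} under first moments.

The convergence theorem of \cite{AMP} has been extended in two directions. Acciaio and Marini \cite[Theorem 1.4]{AM2} remove the density assumption. For compactly supported marginals and starting laws, they show that the $\Wcal_\infty$-distance from the iterates to the set of fixed points tends to zero. They retain \eqref{eq:sep}, as does the extension to state-dependent reference kernels in \cite{Ma}. Hasenbichler, Joseph, Loeper, Ob{\l}\'oj and Pammer \cite{HJLOP} work in any dimension and do not assume \eqref{eq:sep}. Their scheme yields a Bass potential in the limit after the potentials are normalised by affine functions, which amounts to translating each iterate. Neither result decides whether $\Acal^kF$ itself converges when \eqref{eq:sep} fails.

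\subsection{Connections with bistable fronts}

This subsection is motivation and is not used in the proofs. If $\nu$ is uniform on $[0,1]$, then $\Acal F=F_\mu\circ(\phi_2*F)$. Formally, the iterates $F_k$ then satisfy $F_{k+1}+D'(F_{k+1})=\phi_2*F_k$. This is a splitting scheme for the Allen--Cahn equation
\[
\partial_tF=\partial_{xx}F-D'(F).
\]
Equality of the means says that the wells of $D$ at $0$ and $1$ have the same depth, and the Bass measure corresponds to the standing wave. For non-degenerate wells, fronts converge to a translate of this wave \cite{FM}. Our explicit examples have an infinitely flat well. They converge in shape with an unbounded shift, which is reminiscent of Bramson's correction for monostable equations \cite{Br}. The function $P_k$ in \eqref{eq:P} below plays the role of the discrepancy $\frac12(\partial_xF)^2-D(F)$ from the study of front motion; see \cite{BS} for degenerate wells.

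\section{Analysis of the drift}\label{sec:analysis}

Throughout, $\nu\in\Pcal_p(\RR)$ with $p>1$ is not a point mass, and $\mu$ belongs to
\[
\Kcal(\nu):=\{\mu:\mu\preceq_c\nu,\ \mu((a,b))=1\}\supseteq\Ical(\nu).
\]

\subsection{Basic properties}

Following \cite{AMP}, we work with quantile functions. For non-decreasing $Q:(0,1)\to\RR$, set
\[
G_Q(y):=\int_0^1\Phi(y-Q(u))\,du,\qquad S_Q:=\phi*(Q_\nu\circ G_Q),\qquad \Gcal Q:=S_Q^{-1}\circ Q_\mu .
\]
If $F$ has quantile function $Q$, then $\Acal F$ has quantile function $\Gcal Q$. Clearly $\Gcal(Q+c)=\Gcal Q+c$ for $c\in\RR$. The first lemma extends facts from \cite[Section 3.1]{AMP} to our setting.

\begin{lemma}\label{lem:basic}
Let $Q,\tilde Q,Q^j$ be non-decreasing.
\begin{enumerate}
\item $G_Q$ and $S_Q$ are smooth increasing bijections from $\RR$ onto $(0,1)$ and $(a,b)$, respectively, and
\begin{equation}\label{eq:Sprime}
S_Q'(x)=\int\phi(x-y)\,d(Q_\nu\circ G_Q)(y)>0 .
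\end{equation}
If $\lambda(|Q-x|\le T)\ge\eta>0$, then $S_Q'(x)$ is bounded in terms of $\nu,T,\eta$.
\item If $Q^j\to Q$ a.e., then $G_{Q^j}$, $S_{Q^j}$, $S_{Q^j}'$, $G_{Q^j}^{-1}$ and $S_{Q^j}^{-1}$ converge locally uniformly to the corresponding functions of $Q$.
\item If $Q\le\tilde Q$, then $G_Q\ge G_{\tilde Q}$ and $S_Q\ge S_{\tilde Q}$, strictly everywhere unless $Q=\tilde Q$ a.e. Consequently, for any $Q,\tilde Q$,
\begin{equation}\label{eq:nonexp}
\inf(\tilde Q-Q)\le\Gcal\tilde Q-\Gcal Q\le\sup(\tilde Q-Q).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\lambda(|Q-x|\le T)\ge\eta$. Then $G_Q(x+y)$ and $1-G_Q(x+y)$ are at least $\eta\Phi(-|y|-T)$. Since $|Q_\nu(t)|\le C(t\wedge(1-t))^{-1/p}$, for a fixed $\gamma\in(1/p,1)$ we get
\[
|Q_\nu(G_Q(x+y))|\le C(\nu,T,\eta)\,e^{\gamma y^2/2}.
\]
This bound justifies differentiation under the integral and integration by parts, and (i) follows. In (ii) the bound holds uniformly in $j$, and $Q_\nu\circ G_{Q^j}\to Q_\nu\circ G_Q$ outside a countable set. Dominated convergence gives the claims for $G$, $S$ and $S'$, and monotonicity gives those for the inverses.

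In (iii), only the strict inequality for $S$ needs a comment. Let $t\in(0,1)$ be a point of increase of $Q_\nu$. If $G_Q>G_{\tilde Q}$, then $Q_\nu\circ G_Q>Q_\nu\circ G_{\tilde Q}$ on the non-empty interval $(G_Q^{-1}(t),G_{\tilde Q}^{-1}(t))$.
\end{proof}

\begin{lemma}[Dispersive order]\label{lem:disp}
If $\tilde Q-Q$ is non-decreasing, then so are $G_{\tilde Q}^{-1}-G_Q^{-1}$, $S_{\tilde Q}^{-1}-S_Q^{-1}$ and $\Gcal\tilde Q-\Gcal Q$.
\end{lemma}

\begin{proof}
Say that $H$ has type $(+,-)$ if $H\ge0$ on $(-\infty,x_0)$ and $H\le0$ on $(x_0,\infty)$ for some $x_0\in[-\infty,\infty]$. Convolution with $\phi$ preserves this type. This is clear for infinite $x_0$, and for finite $x_0$ it holds because
\[
\frac{\phi*H(y)}{\phi(y-x_0)}=\int H(x)\,e^{(x-x_0)y}e^{(x_0^2-x^2)/2}\,dx
\]
is non-increasing in $y$.

Let $F,\tilde F$ be the distribution functions associated with $Q,\tilde Q$, and let $c\in\RR$. The function $\tilde Q-c-Q$ changes sign at most once, from $-$ to $+$, so $\tilde F(\cdot+c)-F$ has type $(+,-)$. Hence so do, in turn,
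\[
G_{\tilde Q}(\cdot+c)-G_Q,\qquad Q_\nu\circ G_{\tilde Q}(\cdot+c)-Q_\nu\circ G_Q,\qquad S_{\tilde Q}(\cdot+c)-S_Q .
\]
If $S_{\tilde Q}^{-1}-S_Q^{-1}$ were larger than $c$ at $z_1$ and smaller than $c$ at some $z_2>z_1$, the last function would be negative at $S_Q^{-1}(z_1)$ and positive at $S_Q^{-1}(z_2)$, a contradiction. The same argument applies to $G$.
\end{proof}

Next consider the gap function of the pair that $Q$ actually calibrates,
\[
D_Q(\theta):=\int_0^\theta\big(S_Q(Q(u))-Q_\nu(u)\big)du;
\]
compare \cite[Definition 3.1]{AM2}. Let $U$ be uniform on $(0,1)$ and let $\Gamma$ be an independent standard Gaussian. Then $V:=G_Q(Q(U)+\Gamma)$ is uniform and $S_Q(Q(U))=\EE[Q_\nu(V)\,|\,U]$. Therefore $D_Q(1)=0$ and, by Fubini's theorem,
\begin{equation}\label{eq:copula}
D_Q(\theta)=\EE\big[Q_\nu(V)(1_{U\le\theta}-1_{V\le\theta})\big]
=\int_{(0,1)}\big(\theta\wedge t-\PP(U\le\theta,V\le t)\big)\,dQ_\nu(t).
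\end{equation}

\begin{lemma}\label{lem:gap}
\begin{enumerate}
\item $D_Q>0$ on $(0,1)$.
\item If $\tilde Q-Q$ is non-decreasing and not constant, then $D_{\tilde Q}<D_Q$ on $(0,1)$.
\item There is a non-increasing function $\omega$, depending only on $\nu$ and vanishing at infinity, such that $\min_{[u,v]}D_Q\le\omega(Q(v)-Q(u))$ for $0<u<v<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The last integrand in \eqref{eq:copula} is the minimum of $\PP(U\le\theta,V>t)$ and $\PP(U>\theta,V\le t)$. Both are positive.

(ii) Translate so that $\tilde Q(\theta)=Q(\theta)$. Write $G_Q=A+B$, where $A(y):=\int_0^\theta\Phi(y-Q(u))du$, and likewise $G_{\tilde Q}=\tilde A+\tilde B$. Then $\tilde A\ge A$ and $\tilde B\le B$, and one of these inequalities is strict everywhere. Let $y=G_Q^{-1}(t)$ and $\tilde y=G_{\tilde Q}^{-1}(t)$. If $\tilde A(\tilde y)\le A(y)$, then $\tilde y\le y$ and $\tilde B(\tilde y)<B(y)$, which contradicts $G_{\tilde Q}(\tilde y)=G_Q(y)$. Thus $\tilde A(\tilde y)>A(y)$. These are the two values of $\PP(U\le\theta,V\le t)$ in \eqref{eq:copula}.

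(iii) We may assume $d:=Q(v)-Q(u)>0$. Let $E_y$ be the event that $y$ lies between $Q(U)$ and $Q(U)+\Gamma$. Since $\int\PP(E_y)dy=\EE|\Gamma|\le1$, some $y\in(Q(u),Q(v))$ has $\PP(E_y)\le1/d$. Put $\theta:=\lambda(Q\le y)\in[u,v]$. Then $|G_Q(y)-\theta|\le1/d$, so the two indicators in \eqref{eq:copula} differ with probability at most $2/d$. We can take $\omega(d):=\sup\{\int_E|Q_\nu|:\lambda(E)\le2/d\}$.
\end{proof}

\subsection{Shape and position}

We now follow the iteration started from a point mass at $0$. Set
\[
Q_k:=\Gcal^k0,\qquad m_k:=Q_k(1/2),\qquad c_k:=m_{k+1}-m_k,\qquad X_k:=Q_k-m_k ,
\]
and abbreviate $S_k:=S_{Q_k}$ and $D_k:=D_{Q_k}$. Since $Q_1-Q_0$ is non-decreasing, Lemma~\ref{lem:disp} shows that the leftward step
\[
s_k:=Q_k-Q_{k+1}
\]
is a non-increasing function for every $k$. Hence the distances $d_k(u,v):=|Q_k(v)-Q_k(u)|$ are non-decreasing in $k$, and $X_k(u)$ is monotone in $k$ for each $u$. As $Q_\mu=S_k(Q_{k+1})$, we have
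\begin{equation}\label{eq:P}
P_k(\theta):=D_k(\theta)-D(\theta)=\int_0^\theta\big(S_k(Q_k(u))-S_k(Q_{k+1}(u))\big)du .
\end{equation}
The integrand has the sign of $s_k$, and $P_k(1)=0$. It follows that $P_k\ge0$.

Convergence up to translation is essentially known from \cite{HJLOP}. We include the short proof that monotonicity provides.

\begin{proposition}\label{prop:shape}
If $(X_k)_k$ is pointwise bounded, it converges pointwise to a fixed point $Q^*$ of $\Gcal$, and $c_k\to0$. This happens if and only if $(\mu,\nu)$ is irreducible. The fixed points are then exactly the translates of $Q^*$.
\end{proposition}

\begin{proof}
Let $Q^*$ be the monotone limit. By Lemma~\ref{lem:basic}(ii), $X_{k+1}+c_k=\Gcal X_k\to\Gcal Q^*$. So $c_k$ has a limit $c$, and $S_{Q^*}(Q^*+c)=Q_\mu$. Both this function and $S_{Q^*}(Q^*)$ integrate to the mean of $\nu$, whence $c=0$. Then $D=D_{Q^*}>0$ on $(0,1)$. Conversely, if $D>0$ on $(0,1)$, then $D_k\ge D$ and Lemma~\ref{lem:gap}(iii) bound $d_k(u,v)$ uniformly in $k$.

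If $\tilde Q$ is any fixed point, then $\tilde Q-Q_k$ is non-decreasing by Lemma~\ref{lem:disp}, and hence so is $\tilde Q-Q^*$. Since $D_{\tilde Q}=D=D_{Q^*}$, this difference is constant by Lemma~\ref{lem:gap}(ii).
\end{proof}

The next lemma transfers information to other starting laws.

\begin{lemma}\label{lem:start}
Let $(\mu,\nu)$ be irreducible, let $\tilde Q$ be a bounded quantile function, and put $h_k:=\Gcal^k\tilde Q-Q_k$. Then $|h_k|\le\|\tilde Q\|_\infty$. If $\sup Q_\mu<b$, or if $b$ is an atom of $\nu$, then $h_k$ converges pointwise to a constant. The same holds under the mirror conditions at $a$.
\end{lemma}

\begin{proof}
By \eqref{eq:nonexp}, the bound holds and $\sup h_k$ decreases to a limit $H$. Each $h_k$ is non-decreasing by Lemma~\ref{lem:disp}. Suppose that $h_k\not\to H$. By Helly's theorem, along a subsequence $h_k\to h$, where $h\le H$ and $h<H$ near $0$. Write $\tilde X_k:=X_k+h_k$.

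If $z:=\sup Q_\mu<b$, put $\eta_k:=S_{\tilde X_k}^{-1}(z)-S_{X_k}^{-1}(z)$. Then $h_{k+1}\le\eta_k$ by Lemma~\ref{lem:disp}.

If instead $t:=1-\nu(\{b\})<1$, put $\eta_k:=G_{\tilde X_k}^{-1}(t)-G_{X_k}^{-1}(t)$. By Lemma~\ref{lem:disp}, $G_{\tilde X_k}(y+\eta_k)\ge G_{X_k}(y)$ whenever $G_{X_k}(y)\le t$. For all other $y$ both sides exceed $t$, and $Q_\nu=b$ on $(t,1)$. Thus $S_{\tilde X_k}(\cdot+\eta_k)\ge S_{X_k}$, and again $h_{k+1}\le\eta_k$.

In both cases, Lemma~\ref{lem:basic}(ii) and the strict comparison of $Q^*+h$ with $Q^*+H$ show that $\eta_k$ tends, along the subsequence, to a limit smaller than $H$. This contradicts $\sup h_{k+1}\ge H$.
\end{proof}

It remains to understand $m_k$. Let $(\mu,\nu)$ be irreducible and let $\nu$ be compactly supported. Define the non-negative numbers
\[
z_k^-:=\int_0^{1/2}\big(S_{X_k}(X_k)-S_{X_k}(X_{k+1})\big)du,\qquad
z_k^+:=\int_{1/2}^1\big(S_{X_k}(X_{k+1})-S_{X_k}(X_k)\big)du .
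\]
The identity $P_k(1)=0$ reads $\int S_{X_k}(X_{k+1}+c_k)\,du=\int S_{X_k}(X_k)\,du$. Equivalently,
\begin{equation}\label{eq:balance}
m_{k+1}-m_k=\frac{z_k^--z_k^+}{\sigma_k},\qquad
\sigma_k:=\int_0^1\!\!\int_0^1S_{X_k}'(X_{k+1}(u)+tc_k)\,dt\,du .
\end{equation}
Since $0<S_Q'\le b-a$ for all $Q$, dominated convergence gives $\sigma_k\to\int S_{Q^*}'(Q^*)\,du>0$. In particular, $\sigma_k\asymp1$.

\subsection{Tail estimates}

Assumption~\ref{ass} is in force in this subsection. For $u\le1/2$, let $r_k(u):=-X_k(u)=d_k(u,1/2)$ be the distance from the median. Our goal is the following estimate.

\begin{proposition}\label{prop:main}
Uniformly in $n$, we have $1+Z_n\asymp1+J_n$, where
\[
Z_n:=\sum_{k<n}z_k^-,\qquad
J_n:=\int_0^{1/2}\Big(\sqrt{D(u)}\,r_n(u)+u\log(1+r_n(u))\Big)du .
\]
\end{proposition}

We have $1/\Lambda\le Q_\nu'\le\Lambda$ a.e., and the integrands in \eqref{eq:Sprime} and in the last expression of \eqref{eq:copula} are non-negative. So $S_Q'$ and $D_Q$ are comparable to their values for the uniform law on $[0,1]$, for which $S_Q(x)=\int_0^1\Phi_2(x-Q(v))dv$. Using $\Phi_2(x)+\Phi_2(-x)=1$, we obtain
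\begin{equation}\label{eq:comp}
S_k'(x)\asymp\int_0^1\phi_2(x-Q_k(v))\,dv,\qquad
D_k(\theta)\asymp\int_0^\theta\!\!\int_\theta^1\Phi_2(-d_k(u,v))\,dv\,du .
\end{equation}
We measure the local concentration of the $k$-th iterate in two ways:
\[
w_k(v):=\lambda\{u\in(0,v):d_k(u,v)\le1\},\qquad \rho_k(v):=\int_0^1e^{-d_k(u,v)}du .
\]
The first lemma relates these quantities to $D_k$ and does not use the dynamics.

\begin{lemma}\label{lem:static}
Let $0<u<v<1$ and $d:=d_k(u,v)$.
\begin{enumerate}
\item We have $\int_u^vw_k\gtrsim(v-u)^2/(1+d)$. If $d\le1$, then $v-u\lesssim\sqrt{D_k((u+v)/2)}$.
\item We have $\sqrt{D_k(v)}\lesssim\rho_k(v)$ and
$\int_0^v\!\int_0^ve^{-d_k}\lesssim\int_0^vw_k\lesssim\int_0^v\sqrt{D_k}$.
\item If $d>0$, there is $\theta\in[u,v)$ such that $d_k(u,t)\ge d/3$ for all $t>\theta$ and
\[
\sqrt{D_k(\theta)}\lesssim v/d+e^{-d/3}.
\]
The right-hand side is always $\lesssim1/d$, and it is $\lesssim v/d$ if $d\ge v^{-1/2}$.
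\end{enumerate}
\end{lemma}

\begin{proof}
For an interval $E\subseteq(0,1)$ and $i\in\mathbb Z$, let $\beta_i:=\lambda\{t\in E:Q_k(t)\in[i,i+1)\}$. Then $\sum\beta_i^2\le2\int_Ew_k$. For $E=(u,v)$ at most $d+2$ of the $\beta_i$ are non-zero, so the Cauchy--Schwarz inequality gives the first claim in (i). The second is immediate from \eqref{eq:comp}.

For $E=(0,v)$ we get
\[
\int_0^v\!\!\int_0^ve^{-d_k}\lesssim\sum_{i,j}e^{-|i-j|}\beta_i\beta_j\lesssim\sum_i\beta_i^2\le2\int_0^vw_k.
\]
The last integral is the area of the set of pairs $t<t'<v$ with $d_k(t,t')\le1$. Parametrising such a pair by its midpoint and its length and using (i), we see that this area is $\lesssim\int_0^v\sqrt{D_k}$.

Finally, suppose that $Q_k\le y$ on $(0,\theta)$ and $Q_k\ge y$ on $(\theta,1)$. Since $\Phi_2(-x)\lesssim e^{-x}$ for $x\ge0$, \eqref{eq:comp} gives
\[
\sqrt{D_k(\theta)}\lesssim\int_0^1e^{-|y-Q_k(t)|}dt .
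\]
The choice $\theta=v$, $y=Q_k(v)$ completes (ii). For (iii), average the right-hand side over $y$ in the middle third of $[Q_k(u),Q_k(v)]$. The levels $t\le v$ contribute at most $6v/d$, and the others at most $e^{-d/3}$. Choose $y$ at which the average is not exceeded, and put $\theta:=\lambda(Q_k\le y)$.
\end{proof}

For $u\le1/2$ let $\Delta_k(u):=r_{k+1}(u)-r_k(u)=s_k(u)+c_k$, and let $\Delta_k(u):=0$ for $u>1/2$. This function is non-negative and non-increasing.

\begin{lemma}\label{lem:dyn}
There are $C_0,K\ge1$ such that the following hold for all $k$ and $0<\theta\le v\le1/2$.
\begin{enumerate}
\item $P_k(\theta)\lesssim P_k(v)$.
\item If $0<s\le1\wedge s_k(v)$, then $P_k(\theta)\gtrsim s\int_0^\theta w_k$.
\item $r_k(v)\lesssim k^2+k\log(1/v)$.
\item If $0<s\le\sqrt v\wedge s_k(v)$, then $d_k(v/2,v)\le C_0/s$.
\item If $\Delta_k(v)>K$, then $r_{k+1}(v)<Kv^{-5/4}$.
\end{enumerate}
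\end{lemma}

\begin{proof}
(i) If $s_k(v)\ge0$, then $P_k$ is non-decreasing on $(0,v]$. Otherwise $c_k=-s_k(1/2)>0$, and
\[
P_k(v)=\int_v^1\big(S_k(Q_{k+1})-S_k(Q_k)\big)du\ge\int_{1/2}^{3/4}\big(S_{X_k}(X_k+c_k)-S_{X_k}(X_k)\big)du\gtrsim c_k .
\]
Here we used that $X_k(3/4)$ and $c_k$ are bounded, and that $S_{X_k}'$ is bounded away from zero on compact sets, uniformly in $k$. On $(\theta,v)$ we have $Q_{k+1}\le Q_k+c_k$, so $P_k(\theta)-P_k(v)\le(b-a)c_k$. This proves (i).

(ii) On $(0,\theta)$ we have $s_k\ge s$. By \eqref{eq:comp}, $S_k'\gtrsim w_k(u)$ on $[Q_k(u)-1,Q_k(u)]$. Insert this in \eqref{eq:P}.

(iii) The convex order gives $Q_\mu(v)-a\ge v^{-1}\int_0^v(Q_\nu-a)\ge v/(2\Lambda)$. Let $\kappa:=1/(4\Lambda^2)$. For $t=C\log(1/v)$ with $C$ large,
\[
S_k(Q_k(\kappa v)-t)-a\le\Lambda\int_0^1\Phi_2\big(Q_k(\kappa v)-t-Q_k(u)\big)du\le\Lambda\big(\kappa v+\Phi_2(-t)\big)\le\frac v{2\Lambda}.
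\]
Hence $Q_{k+1}(v)\ge Q_k(\kappa v)-t$. As $(c_k)$ is bounded, this yields
\begin{equation}\label{eq:onestep}
r_{k+1}(v)\le r_k(\kappa v)+C'\log(1/v).
\end{equation}
Iterating down to $r_0=0$ proves (iii).

(iv) Put $v_j:=2^{-j}v$ and $\ell_j:=d_k(v_{j+1},v_j)$. Suppose that $\ell_j\ge v_j^{-1/2}$, and take $\theta_j\in[v_{j+1},v_j)$ from Lemma~\ref{lem:static}(iii). By (ii) and Lemma~\ref{lem:static}(i),
\[
\frac{v_j^2}{\ell_j^2}\gtrsim D_k(\theta_j)\ge P_k(\theta_j)\gtrsim s\int_{v_{j+2}}^{v_{j+1}}w_k\gtrsim\frac{s\,v_j^2}{1+\ell_{j+1}} .
\]
So $1+\ell_{j+1}\ge cs\ell_j^2$ for a constant $c>0$. Let $C_0:=1\vee(5/c)$. If $\ell_0>C_0/s$, then $\ell_0\ge v^{-1/2}\ge1$, and induction gives $\ell_j\ge4^j\ell_0$ for all $j$. But (iii) shows that $\ell_j=O(j)$ for fixed $k$, a contradiction.

(v) Suppose that $\Delta_k(v)>1+\sup_j|c_j|$, and put $v':=\kappa v$. Then $s_k(v')>1$, so $d_k(v'/2,v')\lesssim v^{-1/2}$ by (iv). Now (ii) with $s=1$ and Lemma~\ref{lem:static}(i) give $P_k(v')\gtrsim v^{5/2}$. On the other hand, (i) and Lemma~\ref{lem:static}(iii) on $[v',1/2]$ give $P_k(v')\,r_k(v')^2\lesssim1$. Thus $r_k(v')\lesssim v^{-5/4}$. We conclude by \eqref{eq:onestep}, taking $K$ large.
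\end{proof}

The logarithmic term in $J_n$ will come from the following doubling property. It holds as long as the tail is still far from its limiting shape. Write $M(v):=\int_0^v\sqrt D$.

\begin{lemma}\label{lem:doubling}
There is $c_*>0$ such that $d_k(v/2,v)\lesssim r_k(v)$ whenever $v\le1/4$ and
\[
v^{-1/2}\le r_k(v)\le c_*v^2/M(2v).
\]
\end{lemma}

\begin{proof}
Let $\ell:=d_k(v/2,v)$ and $H:=\int_0^{2v}\sqrt{D_k}$. We may assume $\ell\ge6C_0v^{-1/2}$, since otherwise $\ell\le6C_0r_k(v)$. Lemma~\ref{lem:static}(iii) provides $\theta_0\in[v/2,v)$ such that $P_k(\theta_0)\le D_k(\theta_0)\lesssim v^2/\ell^2$, and $d_k(\theta/2,\theta)\ge\ell/3$ for $\theta\in(\theta_0,v]$. For these $\theta$, Lemma~\ref{lem:dyn}(iv) gives $\sqrt\theta\wedge s_k(\theta)\le3C_0/\ell<\sqrt\theta$. As $s_k$ is non-increasing,
\[
s_k\le3C_0/\ell\le1\quad\text{on }(\theta_0,1).
\]
For $\theta\in(\theta_0,2v]$, we deduce from \eqref{eq:P} and \eqref{eq:comp} that
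\[
P_k(\theta)-P_k(\theta_0)\lesssim\frac1\ell\int_0^\theta\!\!\int_0^1\sup_{0\le t\le1}\phi_2\big(Q_k(u)-t-Q_k(u')\big)\,du'\,du .
\]
For $u'<\theta$ the integrand is $\lesssim e^{-d_k(u,u')}$, so this part of the double integral is $\lesssim H$ by Lemma~\ref{lem:static}(ii). For $u'>\theta$ the integrand equals $\phi_2(d_k(u,u'))\lesssim\Phi_2(-d_k(u,u'))^{3/4}$. By H\"older's inequality and \eqref{eq:comp}, that part is $\lesssim v^{1/4}D_k(\theta)^{3/4}$. Therefore
\[
D_k(\theta)\le D(\theta)+C\Big(\frac{v^2}{\ell^2}+\frac H\ell+\frac{v^{1/4}}\ell D_k(\theta)^{3/4}\Big).
\]
Young's inequality absorbs the last term into the left-hand side, at the cost of a multiple of $v/\ell^4\le v^2/\ell^2$. Hence
\[
\sqrt{D_k(\theta)}\lesssim\sqrt{D(\theta)}+v/\ell+\sqrt{H/\ell}.
\]
By Lemma~\ref{lem:dyn}(i), this also holds for $\theta\le\theta_0$. Integrating over $(0,2v)$ gives $H\lesssim M(2v)+v^2/\ell+\sqrt{Hv^2/\ell}$, and so $H\lesssim M(2v)+v^2/\ell$.

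Conversely, Lemma~\ref{lem:static} gives $H\gtrsim\int_v^{2v}w_k\gtrsim v^2/r_k(v)$, because $1+d_k(v,2v)\le2r_k(v)$. Thus $v^2/r_k(v)\le C_1(M(2v)+v^2/\ell)$ for a constant $C_1$. With $c_*:=1/(2C_1)$ we get $\ell\le2C_1r_k(v)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\hat\Delta_k:=\Delta_k\wedge K$ and
\[
Y_n:=\sum_{k<n}\int_0^{1/2}w_k\hat\Delta_k,\qquad W_n:=\sum_{k<n}\int_0^{1/2}\rho_k\hat\Delta_k .
\]
By Lemma~\ref{lem:dyn}(v), the steps $\Delta_k(u)$ that exceed $K$ sum to at most $Ku^{-5/4}$. There are therefore at most $u^{-5/4}$ of them, and
\begin{equation}\label{eq:large}
r_n(u)\le Ku^{-5/4}+\sum_{k<n}\hat\Delta_k(u).
\end{equation}

\emph{Step 1: $Y_n\lesssim Z_n\lesssim1+W_n\lesssim1+Y_n$.} By \eqref{eq:comp},
\[
z_k^-\asymp\int_0^{1/2}\!\!\int_0^1\!\!\int_0^{\Delta_k(u)}\phi_2\big(Q_k(u)-t-Q_k(v)\big)\,dt\,dv\,du .
\]
Restricting to $t\le K$ and $d_k(u,v)\le1$ gives $Y_n\lesssim Z_n$. The innermost integral is $\lesssim e^{-d_k(u,v)}\hat\Delta_k(u)$ if $\Delta_k(u)\le K$ or $v>u$. In the remaining case we bound it by $1$. Summed over all $k$, that case contributes at most $\int_0^{1/2}u\cdot u^{-5/4}du<\infty$. So $Z_n\lesssim1+W_n$.

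For $u<v$ we have $\hat\Delta_k(u)-\hat\Delta_k(v)\le K\wedge(d_{k+1}-d_k)$, where $d_k=d_k(u,v)$. Moreover,
\[
\sum_ke^{-d_k}\big(K\wedge(d_{k+1}-d_k)\big)\le e^K\int_0^\infty e^{-t}dt=e^K.
\]
It follows that
\[
W_n\le e^K+\sum_{k<n}\int_0^1\!\!\int_0^1e^{-d_k(u,v)}\hat\Delta_k(u\vee v)\,du\,dv .
\]
Being non-increasing, $\hat\Delta_k$ is a.e.\ a positive mixture of indicators of intervals $(0,\theta)$. Applying Lemma~\ref{lem:static}(ii) to each of them bounds the double integral by a multiple of $\int w_k\hat\Delta_k$. Hence $W_n\lesssim1+Y_n$.

\emph{Step 2: $Y_n\lesssim1+J_n$.} For $L\ge0$ define the non-increasing functions
\[
\tau(L):=\lambda\{u\in(0,1/2]:r_n(u)>L\},\qquad \psi(L):=\frac{\tau(L/2)}{1+L}+e^{-L/6}.
\]
We claim that
\begin{equation}\label{eq:Pbound}
\sqrt{P_k(\theta)}\lesssim\psi(r_k(v)),\qquad k<n,\quad\theta\le v\le1/2 .
\end{equation}
Put $L:=r_k(v)$. The case $L\le1$ is trivial, since $P_k\le b-a$. If $L>1$, then $\tau(L/2)\ge v$, and the level $v':=(2\tau(L/2))\wedge\frac12$ satisfies $r_k(v')\le r_n(v')\le L/2$. So $v<v'$ and $d_k(v,v')\ge L/2$. Lemma~\ref{lem:static}(iii) gives $\theta'\in[v,v')$ with $\sqrt{P_k(\theta')}\lesssim\psi(L)$, and \eqref{eq:Pbound} follows from Lemma~\ref{lem:dyn}(i).

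By Lemma~\ref{lem:static}(i) and \eqref{eq:Pbound}, any $u<v\le1/2$ with $d_k(u,v)\le1$ satisfy
\[
v-u\le C\max\Big\{\sqrt{D((u+v)/2)},\ \psi(r_k(v))\Big\}.
\]
Thus $w_k(v)\le\bar w(v)+C\psi(r_k(v))$, where
\[
\bar w(v):=\lambda\Big\{u\in(0,v):v-u\le C\sqrt{D((u+v)/2)}\Big\}
\]
does not depend on $k$. The contribution of $\bar w$ to $Y_n$ is at most $\int_0^{1/2}\bar w\,r_n$. Since $r_n(v)\le r_n((u+v)/2)$, passing to midpoint and length bounds this by $C\int_0^{1/2}\sqrt D\,r_n$.

For the other contribution, monotonicity of $\psi$ gives
\[
\sum_{k<n}\psi(r_k(v))\hat\Delta_k(v)\le\int_0^{r_n(v)}\psi((L-K)^+)\,dL .
\]
The integral of the right-hand side over $v\in(0,1/2)$ is at most
\[
K\psi(0)+\int_0^\infty\tau(L)\psi(L)\,dL\lesssim1+\int_0^\infty\frac{\tau(L)^2}{1+L}\,dL=1+2\int_0^{1/2}u\log(1+r_n(u))\,du .
\]

\emph{Step 3: $J_n\lesssim1+Y_n$.} Put $Y:=1+Y_n$. We have $D(u)\lesssim u$, and $\sqrt D\le\sqrt{D_k}\lesssim\rho_k$ for every $k$. So \eqref{eq:large} and Step~1 give
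\begin{equation}\label{eq:first}
\int_0^{1/2}\sqrt D\,r_n\lesssim\int_0^{1/2}u^{-3/4}du+W_n\lesssim Y .
\end{equation}
It remains to bound the logarithmic term. For $v=2^{-j}$ with $j\ge2$, set
\[
A:=Kv^{-5/4},\qquad R:=\frac{c_*v^2}{M(2v)},\qquad y(v):=\sum_{k<n}\int_{v/2}^vw_k\hat\Delta_k ,
\]
so that $\sum_vy(v)\le Y_n$. If $A\le r_k(v)\le R$, then $\Delta_k(v)\le K$ by Lemma~\ref{lem:dyn}(v). Lemmas~\ref{lem:static}(i) and~\ref{lem:doubling} then give
\[
\int_{v/2}^vw_k\hat\Delta_k\gtrsim v^2\,\frac{\Delta_k(v)}{r_k(v)}\ge v^2\log\frac{r_{k+1}(v)}{r_k(v)} .
\]
Again by Lemma~\ref{lem:dyn}(v), the first term of $(r_k(v))_k$ that reaches $A$, if there is one, is at most $A+K\le2A$. We sum the last display from that index until either $k=n$ or $r_k(v)$ exceeds $R$. This gives
\[
r_n(v)\wedge R\le2A\exp\big(Cy(v)/v^2\big),
\]
an inequality that is trivial when the left-hand side is at most $2A$.

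By \eqref{eq:first} we have $M(2v)\,r_n(2v)\lesssim Y$, and hence $r_n(v)\wedge R\gtrsim v^2r_n(2v)/Y$. Taking logarithms,
\[
v^2\log(1+r_n(2v))\lesssim y(v)+v^2\log(Y/v).
\]
Summing over $v$ and using that $r_n$ is non-increasing, we find
\[
\int_0^{1/2}u\log(1+r_n(u))\,du\lesssim Y_n+\log Y+1\lesssim Y .
\]
The three steps together prove the proposition.
\end{proof}

\subsection{Proof of the main results}

For Theorem~\ref{thm:generic} we need a measure of position that is continuous in $\mu$. We take
\[
y_k(\mu):=G_{Q_k}^{-1}(1/2).
\]
If $\mu_j\to\mu$ in $\Kcal(\nu)$, then $Q_{\mu_j}\to Q_\mu$ a.e. By Lemma~\ref{lem:basic}(ii) and induction on $k$, the corresponding iterates converge a.e. So each $y_k$ is continuous on $\Kcal(\nu)$. For irreducible pairs, $y_k-m_k$ converges to $G_{Q^*}^{-1}(1/2)$.

\begin{lemma}\label{lem:escape}
Suppose that $a$ is not an atom of $\nu$. Let $\mu\in\Kcal(\nu)$ be finitely supported, and let $t_1<\dots<t_l$, $l\ge1$, be the jump points of $Q_\mu$. If $t_1<1/2$, $D(t_1)=0$ and $D(t_i)>0$ for $i\ge2$, then $y_k(\mu)\to+\infty$.
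\end{lemma}

\begin{proof}
Each $Q_k$ is a step function which can jump only at $t_1,\dots,t_l$, and the jumps are non-decreasing in $k$. Those at $t_2,\dots,t_l$ stay bounded, by $D_k\ge D$ and Lemma~\ref{lem:gap}(iii). The pair is not irreducible, so by Proposition~\ref{prop:shape} the jump at $t_1$ tends to infinity.

Let $\xi_k:=\min Q_k$ and $\zeta_k:=\max Q_k$. Since $s_k$ is non-increasing and $P_k(1)=0$, we have $\xi_{k+1}\le\xi_k$ and $\zeta_{k+1}\ge\zeta_k$. By \eqref{eq:nonexp}, $|s_k|\le T:=\|Q_1\|_\infty$. Lemma~\ref{lem:basic}(i) gives $S_k'\le C$ within distance $T$ of the range of $Q_k$, with $C$ independent of $k$.

As $a$ is not an atom, there are $0<t<t'<t_1$ with $Q_\nu(t)<Q_\nu(t')$. Since $G_{Q_k}(\xi_k+y)\to t_1\Phi(y)$, the points $G_{Q_k}^{-1}(t)$ and $G_{Q_k}^{-1}(t')$ stay within bounded distance of $\xi_k$. By \eqref{eq:Sprime}, $S_k'\ge c>0$ on $[\xi_k-T,\xi_k]$, with $c$ independent of $k$. Now $P_k(1)=0$ gives
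\[
c\,t_1(\xi_k-\xi_{k+1})\le\int_{t_1}^1\big(S_k(Q_{k+1})-S_k(Q_k)\big)du\le C(\zeta_{k+1}-\zeta_k).
\]
Summing, $-\xi_k\le C\zeta_k/(ct_1)$. Since $\zeta_k-\xi_k\to\infty$, we conclude that $\zeta_k\to\infty$. Thus $Q_k\to+\infty$ on $(t_1,1)$, which has measure larger than $1/2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
(i) The measure $dQ_\nu$ is carried by $[\nu(\{a\}),1-\nu(\{b\})]$, a compact subset of $(0,1)$. By Proposition~\ref{prop:shape} and Lemma~\ref{lem:basic}(ii), there is $T$ such that $|G_{X_k}^{-1}|\le T$ on this set for all $k$. Then \eqref{eq:Sprime} gives
\[
S_{X_k}'(x)\le g(x):=(b-a)\sup_{|y|\le T}\phi(x-y).
\]
Since $X_k(u)$ is monotone in $k$, we get $\sum_k(z_k^-+z_k^+)\le\int g<\infty$. So $m_k$ converges by \eqref{eq:balance}. By Lemma~\ref{lem:start}, $\Gcal^k\tilde Q=X_k+m_k+h_k$ converges to a translate of $Q^*$ for every bounded quantile function $\tilde Q$.

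(ii) By reflection we may assume that $a$ is not an atom of $\nu$; this includes the case $a=-\infty$. For $R\in\mathbb N$ the set
\[
O_R:=\{\mu\in\Ical(\nu):y_k(\mu)>R\text{ for some }k\}
\]
is open in $\Ical(\nu)$. To see that it is dense, fix $\mu_0\in\Ical(\nu)$. By Lemma~\ref{lem:approx} there is $\mu$, as close to $\mu_0$ as we wish, to which Lemma~\ref{lem:escape} applies. Thus $y_k(\mu)>R$ for some $k$. For $\epsilon\in(0,1)$, the law with quantile function $(1-\epsilon)Q_\mu+\epsilon Q_{\mu_0}$ belongs to $\Ical(\nu)$. For small $\epsilon$ it belongs to $O_R$, by continuity of $y_k$.

By Baire's theorem, $\bigcap_RO_R$ is a dense $G_\delta$. On this set $\limsup_km_k=+\infty$. By Lemma~\ref{lem:start}, the medians of $\Acal^kF$ are then unbounded for every $F\in\CDFc$.

(iii) Intersect this set with its analogue for $b$. Then $\limsup_km_k=+\infty$ and $\liminf_km_k=-\infty$. As $m_{k+1}-m_k\to0$, every real number is a limit point of $(m_k)$. Proposition~\ref{prop:shape} finishes the proof.
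\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
By monotone convergence, $J_n\uparrow J^-$. Proposition~\ref{prop:main} therefore shows that $\sum_kz_k^-<\infty$ if and only if $J^-<\infty$.

Reflection exchanges the two tails and replaces the centring $m_k$ by $Q_k(\frac12+)$. The difference $Q_k(\frac12+)-m_k$ is non-decreasing and bounded in $k$, and $S_k'\le b-a$. So this change of centring alters the partial sums of $(z_k^+)$ by a bounded amount. Hence $\sum_kz_k^+<\infty$ if and only if $J^+<\infty$.

By \eqref{eq:balance}, $m_k$ converges if both integrals are finite. It tends to $+\infty$ if only $J^-$ is infinite, and to $-\infty$ if only $J^+$ is. The quantile function of $\Acal^kF$ is $X_k+m_k+h_k$, so (i) and (ii) follow from Proposition~\ref{prop:shape} and Lemma~\ref{lem:start}. Finally, if $b\notin\supp(\mu)$, then $Q^*=S_{Q^*}^{-1}\circ Q_\mu$ is bounded above and $J^+<\infty$.
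\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:drift}]
It suffices to show that $1+J_n\asymp1+I_n$. The equivalence then follows by letting $n\to\infty$. The bounds on the median follow from Proposition~\ref{prop:main}, \eqref{eq:balance} and Lemma~\ref{lem:start}, since $\sum_kz_k^+<\infty$.

Write $T(u):=1+n\wedge D(u)^{-1}$. The assumption on $D$ implies $D(u)\lesssim D(v)$ for $u\le v\le1/2$. Lemma~\ref{lem:static}(iii) on $[u,1/2]$ and $D\le D_n$ therefore give $\sqrt{D(u)}\,r_n(u)\lesssim1$. Also $r_n(u)\lesssim n^2/u$ by Lemma~\ref{lem:dyn}(iii). Hence $r_n(u)\lesssim T(u)^2/u$, and
\[
J_n\lesssim1+I_n\lesssim\log(1+n).
\]

For the converse, \eqref{eq:P} and \eqref{eq:balance} show that
\[
\max_{[0,1/2]}P_k\le z_k^-+(b-a)|c_k|\lesssim z_k^-+z_k^+ .
\]
By Proposition~\ref{prop:main}, the sum of the right-hand side over $k<n$ is $\lesssim\log(1+n)\lesssim\sqrt n$. So there is $k<n$ with $P_k\lesssim n^{-1/2}$ on $[0,1/2]$. For this $k$ and all $v\le1/2$, Lemma~\ref{lem:static} yields
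\begin{equation}\label{eq:lowerr}
\frac{v^2}{1+r_n(v/2)}\lesssim\int_{v/2}^vw_k\lesssim\int_0^v\sqrt{D_k}\lesssim v\big(\sqrt{D(v)}+n^{-1/4}\big)\lesssim v\,T(v)^{-1/4}.
\end{equation}
Thus $\log T(v)\le4\log(1+r_n(v/2))+4\log(C/v)$. Integrating against $v\,dv$ gives $I_n\lesssim1+J_n$.
\end{proof}

\section{An explicit example and computational aspects}\label{sec:example}

\begin{example}\label{ex}
Let $\nu$ be uniform on $[0,1]$ and let $\beta>0$. Put
\[
D(u):=\epsilon(1-u)\exp(-u^{-\beta}),\qquad Q_\mu(u):=u+D'(u),
\]
with $\epsilon>0$ so small that $|D''|\le1/2$. The pair $(\mu,\nu)$ is irreducible. The law $\mu$ has support $[0,1-\epsilon/e]$ and a $C^\infty$ density there with values in $[2/3,2]$. Every hypothesis of \cite[Theorem 1.4]{AMP} holds, except that $0\in\supp(\mu)$.

Up to a bounded error, $I_n$ equals $\int_0^{1/2}u\,(\log n\wedge u^{-\beta})\,du$. For every $F\in\CDFc$, Theorem~\ref{thm:test} and Corollary~\ref{cor:drift} therefore give the following behaviour as $n\to\infty$:
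\begin{itemize}
\item if $\beta<2$, then $\Acal^nF$ converges to a fixed point;
\item if $\beta=2$, then $\Acal^nF\to0$ pointwise, and the median is of order $\log\log n$;
\item if $\beta>2$, then $\Acal^nF\to0$ pointwise, and the median is of order $(\log n)^{1-2/\beta}$.
\end{itemize}
\end{example}

\paragraph{Mode of convergence.}
Weak convergence in Theorem~\ref{thm:test}(i) cannot be upgraded to the $\Wcal_\infty$-convergence of \cite{AMP}. In Example~\ref{ex}, letting $n\to\infty$ in \eqref{eq:lowerr} gives $1+|Q^*(v/2)|\gtrsim v\exp(v^{-\beta}/2)$. By Lemmas~\ref{lem:dyn}(iii) and~\ref{lem:start}, the quantile function of each iterate grows at most logarithmically at $0$. So for every $\beta>0$ and $F\in\CDFc$, each $\Acal^nF$ is at infinite $\Wcal_\infty$-distance from every fixed point.

\paragraph{Stopping rules.}
In Example~\ref{ex} the recentred iterates converge to a continuous distribution function, by Lemma~\ref{lem:start}, and $c_k\to0$. Hence $\sup_x|\Acal^{k+1}F(x)-\Acal^kF(x)|\to0$ for all $\beta$. The usual comparison of consecutive iterates thus signals convergence of the shape, and it does so whether or not the sequence itself converges.

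\appendix
\section{Approximation by reducible pairs}

\begin{lemma}\label{lem:approx}
Suppose that $a$ is not an atom of $\nu$. Then every $\mu_0\in\Ical(\nu)$ is a $\Wcal_1$-limit of measures that satisfy the hypotheses of Lemma~\ref{lem:escape}.
\end{lemma}

\begin{proof}
Write $\Psi_\xi(t):=\int_0^tQ_\xi$ and $D^0:=\Psi_{\mu_0}-\Psi_\nu$. Take $N\ge3$ so large that $Q_\nu(2/N)<b$. Let $\Psi$ be the largest convex function on $[0,1]$ such that
\[
\Psi(1/N)\le\Psi_\nu(1/N),\qquad\Psi(j/N)\le\Psi_{\mu_0}(j/N)\quad\text{for }j=0,2,3,\dots,N .
\]
It is piecewise affine, with kinks only at grid points where the constraint is an equality. Both $\Psi_\nu$ and $\Psi_{\mu_0}-D^0(1/N)$ are competitors, so they lie below $\Psi$. In particular, $\Psi=\Psi_\nu$ at $0$, $1/N$ and $1$. Thus $\Psi=\Psi_{\mu^N}$ for a finitely supported $\mu^N\preceq_c\nu$.

The slope of $\Psi$ on $(0,1/N)$ is the average of $Q_\nu$ over this interval. As $a$ is not an atom, this average lies strictly between $a$ and $Q_\nu(\frac1N+)$. The slope just to the right of $1/N$ is at least $Q_\nu(\frac1N+)$. So $1/N$ is the first kink, and at every other kink we have $\Psi=\Psi_{\mu_0}>\Psi_\nu$.

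If $t$ is the last kink, the last slope is at most the average of $Q_\nu$ over $(t,1)$. This inequality is strict if $t>1/N$, and the average is smaller than $b$ if $t=1/N$. Hence all atoms of $\mu^N$ lie in $(a,b)$, and $\mu^N$ satisfies the hypotheses of Lemma~\ref{lem:escape}.

Finally, $\Psi$ lies between $\Psi_{\mu_0}-D^0(1/N)$ and the piecewise affine interpolation of $\Psi_{\mu_0}$ on the grid. So $\Psi_{\mu^N}\to\Psi_{\mu_0}$ uniformly, and $Q_{\mu^N}\to Q_{\mu_0}$ a.e.\ by convexity. Laws dominated by $\nu$ in convex order are uniformly integrable, so $\mu^N\to\mu_0$ in $\Wcal_1$.
\end{proof}

\end{document}
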